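# The Exact Price of Heavy Tails for the Standardized Debiased Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voltarelli and Oliveira showed that the debiased lasso on standardized covariates is asymptotically normal when covariates and errors have only finitely many moments. Their sparsity condition is polynomially stronger than the classical $s\log p=o(\sqrt n)$. We ask how much of this loss is real. Suppose that the errors have $q>2$ conditional moments and that $p$ is superpolynomial in $n$. We prove that the estimator can be tuned to be asymptotically normal throughout the model class if and only if
$$s\log p=o\big((n\log n)^{(q-2)/(2q-2)}\big).$$
Four moments of the covariates suffice, and no finite number of moments improves the threshold. At the threshold, one model with exchangeable covariates and independent errors biases the estimator at all penalty levels in the usual range simultaneously.

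**Keywords:** Debiased lasso · Heavy tails · Standardization · Sharp threshold

## 1 Introduction

The debiased lasso [2, 3, 4] gives confidence intervals for one coefficient of an $s$-sparse regression with $n$ observations and $p\gg n$ covariates. With light tails it requires $s\log p=o(\sqrt n)$, and intervals of length $n^{-1/2}$ are in general impossible beyond this order [5]. Extensions to errors with few moments have assumed that $p$ is polynomial in $n$ [6] or that the covariates are sub-Weibull [7]. Belloni et al. [8] use a different estimator, with penalty loadings built from residuals, under conditions on the sparse eigenvalues of the sample Gram matrix. Estimation bounds for the lasso under heavy tails appear in [9, 10].

Voltarelli and Oliveira [1] showed that standardizing the columns is enough to handle finitely many moments and very large $p$. If the errors have more than $q$ moments and the covariates more than $3r$, they prove asymptotic normality under
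$$s\log p=o\big(n^{1/2-1/q-1/r}\big).\tag{1}$$
They regard the terms $1/q$ and $1/r$ as the price of heavy tails. We ask whether the estimator really pays this price. Part of it turns out to be real, and the exact answer is obtained by replacing $\sqrt n$ in the classical condition by
$$N=(n\log n)^{\frac{q-2}{2q-2}}.\tag{2}$$
The results are the following.

- The condition $s\log p=o(N)$ is sufficient, with only four moments of the covariates. Thus $1/r$ disappears from (1) and $1/q$ becomes $1/(2q-2)$.
- The condition is necessary, logarithms included. This holds even if the errors are independent of the design and all linear forms of the covariates have any prescribed number of moments.
- At the threshold, a single model defeats all tunings in the usual range, so choosing among them from the data does not help.

The mechanism is as follows. Among very many heavy-tailed covariates, some irrelevant ones have their few large entries exactly where the errors are largest. Such a column acts as a dummy variable for about $\log p/\log n$ outliers. A small penalty lets the lasso select these columns, and a large penalty shrinks the true coefficients. The two effects can bias the debiased estimator in the same direction.

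Designs with rare spikes were used by Lecué and Mendelson [11] and, with normalized columns, by Mendelson [12] to obstruct exact recovery without noise. For fixed designs with sparse columns, heavy-tailed noise is known to harm variable selection [13] and estimation [14]. She and Owen [15] study penalized dummy variables that absorb outliers. We know of no earlier sharp threshold for the debiased lasso under finite moments.

Section 2 fixes notation and Section 3 defines the estimator. Section 4 discusses the assumptions, and Section 5 states the results. All proofs are in Appendix A.

## 2 Definitions and notation

### 2.1 Basic notation

We consider sequences of models indexed by $n$, with $p=p(n)\ge n$. "With high probability" (w.h.p.) means with probability tending to one. We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and
$$\tau=\sqrt{(\log p)/n}.$$
For $u,v\in\mathbb R^n$, let $\langle u,v\rangle_n=u^Tv/n$. With $A_n=I-\mathbf 1\mathbf 1^T/n$, let $\langle u,v\rangle_c=\langle A_nu,v\rangle_n$ be the sample covariance. The associated norm and seminorm are $\|\cdot\|_n$ and $\|\cdot\|_c$. Norms of random variables are written $\|\cdot\|_{L^r}$.

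### 2.2 Data standardization

The matrix $X\in\mathbb R^{n\times p}$ has rows $X_i$ and columns $x_k$. Put $\sigma_k^2=\operatorname{Var}X_{1k}>0$ and $\hat\sigma_k=\|x_k\|_c$. The standardized matrix $\tilde X$ has columns $\tilde x_k=A_nx_k/\hat\sigma_k$, with $\tilde x_k=0$ if $\hat\sigma_k=0$. Its population version is $\bar X_{ik}=(X_{ik}-\mathbb EX_{ik})/\sigma_k$, and $\bar\Sigma=\mathbb E\bar X_1\bar X_1^T$.

## 3 Debiased lasso

The model is
$$Y=\gamma^0\mathbf 1+X\beta^0+\epsilon,$$
with i.i.d. pairs $(X_i,\epsilon_i)$. Let $S$ be the support of $\beta^0$ and $s=\max\{|S|,1\}$. The lasso with an unpenalized intercept, and its residual, are
$$\hat\beta\in\arg\min_\beta\ \tfrac12\|Y-\tilde X\beta\|_c^2+\lambda\|\beta\|_1,\qquad \hat\epsilon=A_nY-\tilde X\hat\beta .$$
Fix a coordinate $j$. For $\mu>0$ and $\zeta\in(0,\infty]$, define the score vector
$$z=\arg\min\big\{\|y\|_n:\ y\perp\mathbf 1,\ \|\tilde X^Ty/n-e_j\|_\infty\le\mu,\ \|y\|_\infty\le\zeta\big\}.\tag{3}$$
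The debiased estimator of $\beta_j^0$ is
$$\hat b^u=\big(\hat\beta_j+\langle z,\hat\epsilon\rangle_n\big)/\hat\sigma_j .$$

The two methods of [1] correspond to (3) as follows.

*Method 1* is (3) with the extra constraint that $y$ lies in the column space of $\tilde X$. This constraint is vacuous when $\tilde X$ has rank $n-1$, which holds almost surely if $X_1$ has a density.

*Method 2* minimizes $\frac12\|\tilde Xm\|_n^2-m_j+\mu\|m\|_1$ and uses the score $\tilde Xm$. Its optimality conditions are the KKT conditions of (3) with $\zeta=\infty$. So it has a solution exactly when that program is feasible, and then $\tilde Xm=z$.

With $\delta_k=\hat\beta_k-\hat\sigma_k\beta_k^0$ we have $\hat\epsilon=A_n\epsilon-\tilde X\delta$, and hence
$$\hat\sigma_j(\hat b^u-\beta_j^0)=\langle z,\epsilon\rangle_n+(e_j-\tilde X^Tz/n)^T\delta .\tag{4}$$

## 4 Assumptions

The constants in parentheses are positive and do not depend on $n$.

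**Assumption 1** ($q,M$). We have $q>2$, $\mathbb E[\epsilon_1\mid X_1]=0$ and $\mathbb E[|\epsilon_1|^q\mid X_1]\le M^q$.

This is the error assumption of [1] for a correctly specified model. It allows heteroskedastic and skewed errors.

**Assumption 2** ($h,\kappa$).

(i) $\mathbb E\langle\bar X_1,v\rangle^4\le h^2(v^T\bar\Sigma v)^2$ whenever $\|v\|_0\le n$.

(ii) $v^T\bar\Sigma v\ge\kappa^2\|v_S\|_2^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$.

These are the fourth-moment and restricted eigenvalue conditions of [1], with cone constant 3. We drop all their higher moment conditions on the covariates.

**Assumption 3** ($K$). There is $\theta$ with $\bar\Sigma\theta=e_j$, $\theta_j\le K$ and $\tau\|\theta\|_1\to0$. Moreover $V:=\mathbb E[\langle\bar X_1,\theta\rangle^2\epsilon_1^2]\ge1/K$.

The condition on $\|\theta\|_1$ is weaker than the one in [1] by a factor $n^{1/r}$. The vector $\theta$ need not be sparse and $\bar\Sigma$ may be singular. The bound on $V$ excludes a degenerate limit.

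## 5 Main results

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $s\log p=o(N)$. Let $a=a_n\to\infty$ so slowly that $a^2s\log p=o(N)$ and $a\tau\|\theta\|_1\to0$. Take*
$$\lambda=\frac{a\sqrt{\log p}}{N},\qquad \mu=a\sqrt{\frac{\log p}{n}},\qquad \zeta\to\infty\ \text{ or }\ \zeta=\infty .$$
*Then (3) is feasible w.h.p., and*
$$\sigma_j\sqrt{n/V}\,(\hat b^u-\beta_j^0)\xrightarrow{d}\mathcal N(0,1).\tag{5}$$

**Remark 1.** For $q=4$ the condition is $s\log p=o((n\log n)^{1/3})$. The exponent in (1) is then below $1/4$ for every $r$, and it is positive only if the covariates have more than twelve moments.

**Corollary 1.** *In the setting of Theorem 1, let $\hat V=\frac1n\sum_i\min\{z_i^2,\log n\}\,\hat\epsilon_i^2$, and let $\Phi$ be the standard normal distribution function. The interval*
$$\hat b^u\pm\Phi^{-1}(1-\alpha/2)\sqrt{\hat V/(n\hat\sigma_j^2)}\tag{6}$$
*has asymptotic coverage $1-\alpha$.*

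The next theorem shows that $N$ cannot be improved.

**Theorem 2.** *Fix $q>2$ and $r\ge4$. There are positive constants $D,c,C$ depending only on $(q,r)$, and a universal constant $C_0$, with the following property. Let $\omega>0$ be fixed, and suppose that*
$$p\ge n^D,\qquad \log p=o(N),\qquad s=\lfloor\omega N/\log p\rfloor .$$
*Then there is a sequence of $s$-sparse models satisfying Assumptions 1–3 for $j=1$, with constants not depending on $\omega$, such that:*

1. *The errors are independent of the covariates, and the covariates are exchangeable. Also $\|\theta\|_1\le3$, and $\sigma_1$, $V$ and $\lambda_{\min}(\bar\Sigma)$ tend to $1$.*
2. *$\|\langle\bar X_1,v\rangle\|_{L^r}\le C\|\langle\bar X_1,v\rangle\|_{L^2}$ for all $v\in\mathbb R^p$.*
3. *There are random variables $Z_n\xrightarrow{d}\mathcal N(0,1)$ such that w.h.p., simultaneously for all $\lambda,\mu\ge C_0\tau$, all $\zeta\in[2,\infty]$ and all lasso solutions,*
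$$\sqrt n\,(\hat b^u-\beta_1^0)=(1-\mu)_+\,(Z_n-\Delta),\qquad c\,\omega^{1-1/q}\le\Delta\le C\,\omega^{1-1/q}.\tag{7}$$

*Here $\Delta$ may depend on the lasso solution. The conclusion holds for both methods of [1].*

**Remark 2.** Since (7) is simultaneous, it covers every data-driven or oracle choice of tuning in this range. The proof also shows that, for any such choice with $\mu<1$, the interval (6) has asymptotic coverage at most
$$\Phi\big(\Phi^{-1}(1-\alpha/2)-c\,\omega^{1-1/q}\big).$$
This tends to zero as $\omega$ grows.

Smaller deterministic tunings do not help either, which gives an exact characterization.

**Corollary 2.** *Fix $q>2$, $j=1$ and $\zeta=\infty$. Suppose that $\log n=o(\log p)$ and $\log p=o(N)$, and let $s_n\ge1$. Consider all sequences of models satisfying Assumptions 1–3 with $\|\beta^0\|_0\le s_n$ and $\|\theta\|_1=O(1)$. The following are equivalent.*

*(a) There are deterministic $\lambda_n,\mu_n>0$ such that, for every such sequence, (3) is feasible w.h.p. and (5) holds.*

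*(b) $s_n\log p=o(N)$.*

The threshold belongs to the estimator and is not a minimax barrier. Under the moment conditions that make (1) non-vacuous, discarding the spiky columns removes it.

**Proposition 1.** *Suppose that Assumptions 1–3 hold and $\max_k\mathbb E|\bar X_{1k}|^{2r}=O(1)$, where $1/q+1/r\le1/2$. Let $a\to\infty$ with $a^2s\log p=o(\sqrt n)$ and $a\tau\|\theta\|_1\to0$. Run the lasso only on the columns with $\frac1n\sum_i|\tilde X_{ik}|^r\le a^{r/2}$, and keep all columns in (3). Then (5) holds with $\lambda=\mu=a\tau$ and $\zeta=\infty$.*

**Remark 3.** We do not treat the approximation error allowed in Method 2 of [1]. The constants $D$ and $C_0$ are large and have not been optimized. The errors in Theorem 2 are skewed, and we make no claim of sharpness for symmetric errors or for $p<n^D$.

## A Appendix

In A.1–A.4, Assumptions 1–3 hold and $s\log p=o(n)$. The left side of (5) is unchanged by shifting and rescaling the covariates, so in these sections we take $X=\bar X$.

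### A.1 Preliminary lemmata

**Lemma 1.** *(a) We have $\min_k\hat\sigma_k\ge1-o_p(1)$, $\max_{k\in S}|\hat\sigma_k-1|=o_p(1)$ and $\hat\sigma_j=1+O_p(n^{-1/2})$.*

*(b) For any deterministic $g=g_n:\mathbb R^p\to[-1,1]$, w.h.p.*
$$\Big|\frac1n\sum_ig(X_i)X_{ik}-\mathbb E[g(X_1)X_{1k}]\Big|\le9\tau\hat\sigma_k\quad\text{for all }k.$$

*Proof.* We use symmetrization, as in [16]. Let $\xi$ have i.i.d. entries with $\mathbb E\xi_1^2\le1$, let $\xi'$ be an independent copy, and denote their averages by $\bar\xi,\bar\xi'$. Hoeffding's inequality for the signs of $\xi_i-\xi_i'$ gives
$$\mathbb P\big(|\bar\xi-\bar\xi'|>2\tau\|\xi-\xi'\|_n\big)\le2p^{-2}.$$
With probability at least $1/2$, both $|\bar\xi'-\mathbb E\xi_1|\le2/\sqrt n$ and $\|\xi'\|_n\le2$. By independence, $|\bar\xi-\mathbb E\xi_1|\le2\tau\|\xi\|_n+6\tau$ with probability at least $1-4p^{-2}$.

Put $\nu_k=\|x_k\|_n$. By a union bound, w.h.p. the left side in (b) is at most $2\tau\nu_k+6\tau$ for all $k$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\mathbb P(\nu_k^2\le1-t)\le e^{-nt^2/(2h^2)}$, so $\min_k\nu_k\ge1-o_p(1)$.

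Taking $g=1$ now shows that the mean of $x_k$ is $O(\tau)\nu_k$ uniformly in $k$. Hence $\max_k|\hat\sigma_k/\nu_k-1|=o_p(1)$. This proves (b) and the first claim of (a). The other claims follow from $\mathbb E(\nu_k^2-1)^2\le h^2/n$, from $s=o(n)$, and from the fact that the mean of $x_j$ is $O_p(n^{-1/2})$. ∎

**Lemma 2** (Maurey's sparsification). *Let $v\in\mathbb R^p$, $w_k>0$, $L=\sum_kw_k|v_k|$ and $d\in\mathbb N$. There is a random $d$-sparse vector $v'$ with mean $v$ such that*
$$\mathbb E(v'-v)^T\Gamma(v'-v)\le L^2/d$$
*for every positive semidefinite $\Gamma$ with $\Gamma_{kk}\le w_k^2$.*

*Proof.* Average $d$ independent copies of the vector that equals $L\operatorname{sign}(v_k)e_k/w_k$ with probability $w_k|v_k|/L$. ∎

### A.2 Restricted eigenvalue property

The next lemma is essentially known [1, 11, 17]. We prove the form needed here.

**Lemma 3.** *There is $c>0$ such that w.h.p. $\|\tilde Xu\|_n^2\ge c\|u_S\|_2^2$ for all $u$ with $\|u_{S^c}\|_1\le2\|u_S\|_1$.*

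*Proof.* Take $d=\lfloor\sqrt{sn/\log p}\rfloor$, so that $s=o(d)$ and $d\log p=o(n)$. Let $v$ be $d$-sparse with $v^T\bar\Sigma v=1$, and let $b\in\mathbb R$. The variable $F=\langle X_1,v\rangle-b$ satisfies $\|F\|_{L^4}\le\sqrt h+|b|\le\sqrt{2h}\,\|F\|_{L^2}$. By the Paley–Zygmund inequality, $\mathbb P(F^2\ge1/2)\ge1/(16h^2)$.

The sets $\{x:(\langle x,v\rangle-b)^2\ge1/2\}$ cut out at most $e^{O(d\log p)}$ subsets of any $2n$ points. By the Vapnik–Chervonenkis inequality, w.h.p. each of these sets contains at least $n/(32h^2)$ of the $X_i$. Taking $b$ to be the sample mean gives
$$\|Xv\|_c^2\ge v^T\bar\Sigma v/(64h^2)\quad\text{for all $d$-sparse }v.$$

Given $u$, put $v_k=u_k/\hat\sigma_k$. Apply the last inequality to the vector $v'$ of Lemma 2 with $w_k=\hat\sigma_k$, and average over $v'$. This gives
$$\|\tilde Xu\|_n^2+\|u\|_1^2/d\ge v^T\bar\Sigma v/(64h^2).$$
By Lemma 1, w.h.p. every $u$ in the stated cone has $\|v_{S^c}\|_1\le3\|v_S\|_1$ and $\|v_S\|_2\ge\|u_S\|_2/2$. Assumption 2(ii) and $\|u\|_1^2\le9s\|u_S\|_2^2$ finish the proof. ∎

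### A.3 Lasso

The usual analysis takes $\lambda$ larger than $\|\tilde X^T\epsilon/n\|_\infty$. Our penalty dominates only a truncated version of the noise.

**Lemma 4.** *In the setting of Theorem 1, $\|\tilde X\delta\|_n^2+\lambda\|\delta\|_1=o_p(1/N)$.*

*Proof.* Let $T=a(n\log n)^{1/(2q-2)}/(30\sqrt{2q-2})$. Write $\epsilon=\epsilon'+\epsilon''$, where $\epsilon_i'$ is $\epsilon_i\mathbf 1\{|\epsilon_i|\le T/2\}$ minus its conditional mean given $X_i$. Then $|\epsilon_i'|\le T$, its conditional variance is at most $M^2$, and
$$\mathbb E\|\epsilon''\|_n^2\le M^q(T/2)^{2-q}=O(a^{2-q}/N)=o(1/N).\tag{8}$$

For large $n$ we have the following bound of Kearns–Saul type [18]:
$$\log\mathbb E[e^{u\epsilon_i'}\mid X]\le u^2T^2/\log T\quad\text{for all }u\in\mathbb R.$$
Indeed, if $|u|T\le\log T$, then $e^y\le1+y+y^2e^{|y|}/2$ bounds the left side by $u^2M^2T/2$. Otherwise the left side is at most $|u|T\le u^2T^2/\log T$.

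Since $\|\tilde x_k\|_n\le1$, Chernoff's bound given $X$ shows that, with probability at least $1-2p^{-5/4}$,
$$\|\tilde X^T\epsilon'/n\|_\infty\le3T\tau/\sqrt{\log T}\le\lambda/10 .$$
The last step uses $\log T\ge(\log n)/(2q-2)$.

Optimality of $\hat\beta$ gives
$$\tfrac12\|\tilde X\delta\|_n^2\le\langle\epsilon,\tilde X\delta\rangle_n+\lambda(\|\delta_S\|_1-\|\delta_{S^c}\|_1).$$
Using $\langle\epsilon'',\tilde X\delta\rangle_n\le\|\epsilon''\|_n^2+\frac14\|\tilde X\delta\|_n^2$, we obtain
$$\tfrac14\|\tilde X\delta\|_n^2+0.9\lambda\|\delta_{S^c}\|_1\le1.1\lambda\|\delta_S\|_1+\|\epsilon''\|_n^2 .$$
If $\|\epsilon''\|_n^2\ge0.7\lambda\|\delta_S\|_1$, the claim follows from (8). Otherwise the right side is at most $1.8\lambda\|\delta_S\|_1$, so $\delta$ lies in the cone of Lemma 3. That lemma and $\|\delta_S\|_1\le\sqrt s\|\delta_S\|_2$ give $\|\tilde X\delta\|_n^2+\lambda\|\delta\|_1=O(\lambda^2s)$. Finally, $\lambda^2s=a^2s\log p/N^2=o(1/N)$. ∎

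### A.4 Asymptotic convergence of the debiased estimator

Let $U_i=\langle X_i,\theta\rangle$, so that $\mathbb E[U_1X_1]=e_j$ and $\mathbb EU_1^2=\theta_j$. The factor $n^{1/r}$ in [1] comes from $\max_i|U_i|$. Clipping $U_1$ would change its covariances with $X_1$, but a small bounded correction restores them. A similar idea underlies bounded-influence regression [19].

**Lemma 5.** *We have $\|U_1\|_{L^4}=O(1)$. For every $t=t_n\to\infty$ there are, for large $n$, functions $\phi:\mathbb R^p\to[-t,t]$ with*
$$\|\phi(X_1)-U_1\|_{L^2}=O(1/t),\qquad \|\mathbb E[\phi(X_1)X_1]-e_j\|_\infty\le n^{-1/2}.$$

*Proof.* Write $F_v=\langle X_1,v\rangle$. For $n$-sparse $v$ we have $\|F_v\|_{L^4}\le\sqrt h\|F_v\|_{L^2}$, and Hölder's inequality then gives $\|F_v\|_{L^2}\le h\|F_v\|_{L^1}$. Apply both to the vector $v'$ of Lemma 2, with $d=n$ and $w_k=1$. By Jensen's inequality, every $v\in\mathbb R^p$ satisfies
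$$\|F_v\|_{L^4}\le\sqrt h\Big(\|F_v\|_{L^2}+\frac{\|v\|_1}{\sqrt n}\Big),\qquad \|F_v\|_{L^2}\le h\Big(\|F_v\|_{L^1}+\frac{\|v\|_1}{\sqrt n}\Big).\tag{9}$$
The first inequality with $v=\theta$ bounds $\|U_1\|_{L^4}$.

Let $U'$ be $U_1$ clipped to $[-t/2,t/2]$, and let $R=U_1-U'$. Then $\varepsilon:=\|R\|_{L^2}\le2\|U_1\|_{L^4}^2/t$. By Cauchy–Schwarz and (9),
$$v^T\mathbb E[RX_1]\le h\varepsilon\|F_v\|_{L^1}+h\varepsilon\|v\|_1/\sqrt n\quad\text{for all }v.$$
The right side is the support function of the set
$$\{\mathbb E[g(X_1)X_1]:\ |g|\le h\varepsilon\}+\{y:\ \|y\|_\infty\le h\varepsilon/\sqrt n\}.$$
This set is convex, and it is compact by weak-$*$ compactness of balls in $L^\infty$. It therefore contains $\mathbb E[RX_1]$. With the corresponding $g$, take $\phi(X_1)=U'+g(X_1)$. ∎

*Proof of Theorem 1.* There are three steps.

**1. Feasibility.** Take $t=\min\{\sqrt a,\zeta/2\}$ in Lemma 5. Write $\phi$ also for the vector $(\phi(X_i))_i$, and put $z^\circ=A_n\phi$. Then $\|z^\circ\|_\infty\le\zeta$. Lemma 1(b), with $g=\phi/t$ and with $g=1$, shows that w.h.p. and uniformly in $k$,
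$$\langle z^\circ,\tilde x_k\rangle_n=\frac{\mathbf 1\{k=j\}+O(n^{-1/2})}{\hat\sigma_k}+O(t\tau).$$
By Lemma 1(a) and $t\tau=o(\mu)$, the vector $z^\circ$ is feasible for (3) w.h.p.

**2. The score is close to $U$.** We compare minimum-norm weights with their population target, in the spirit of [20]. By Lemma 5, $\|U\|_n^2=\theta_j+o_p(1)$ and
$$\|z\|_n\le\|z^\circ\|_n\le\|\phi\|_n\le\|U\|_n+o_p(1).$$
Since $z\perp\mathbf 1$ and $z$ is feasible,
$$\langle z,U\rangle_n=\sum_k\theta_k\hat\sigma_k\langle z,\tilde x_k\rangle_n\ge\theta_j\hat\sigma_j-\mu\sum_k|\theta_k|\hat\sigma_k=\theta_j-o_p(1).$$
Here we used $\mathbb E\hat\sigma_k\le1$ and $\mu\|\theta\|_1\to0$. Expanding the square gives $\|z-U\|_n=o_p(1)$.

**3. The limit.** The vector $z$ depends only on $X$. Given $X$, the variable $\sqrt n\langle z-U,\epsilon\rangle_n$ is centered with variance at most $M^2\|z-U\|_n^2$, so it is $o_p(1)$. The variables $U_i\epsilon_i$ have bounded moments of order $\min\{q,4\}>2$. Lyapunov's theorem gives $\sqrt{n/V}\langle U,\epsilon\rangle_n\xrightarrow{d}\mathcal N(0,1)$.

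By Lemma 4, $\sqrt n$ times the last term of (4) has absolute value at most
$$\sqrt n\,\mu\|\delta\|_1=N\lambda\|\delta\|_1=o_p(1).$$
Since $\hat\sigma_j\to1$ in probability, (5) follows. ∎

### A.5 Bias at the threshold

*Proof of Theorem 2.* We build the model so that the large errors are nearly a positive combination of irrelevant columns. This combination has the same $\ell^1$ norm and the same energy as the true signal, whose coefficients are negative. The lasso shrinks both by nearly the same factor, so the sum of its coefficients stays near zero for every $\lambda$. A weak common factor turns the error in this sum into a bias.

**1. The model.** Let $\eta=10^{-3}$, $D=\max\{r,12/\eta\}$ and $C_0=5/\eta$. Define
$$\ell=\Big\lfloor\frac{\log p}{D\log n}\Big\rfloor,\quad \pi=p^{-\frac{1}{(1+\eta/2)\ell}},\quad H=\sqrt{\frac{\eta n}{\ell}},\quad T=\Big(\frac{n}{\eta s\ell}\Big)^{1/q},$$
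$$\varrho=30\tau,\qquad \lambda_*=\frac{TH\ell}{n},\qquad B=s\lambda_* .$$
Then $\ell\ge1$, $\pi\le n^{-D/2}$, $s\to\infty$, $T\to\infty$ and $\lambda_*B=T^{2-q}$.

We have $B^2=s(\eta s\ell/n)^{1-2/q}$ and $N^{2-2/q}=(n\log n)^{1-2/q}$. Hence
$$B\sqrt{\log p}\asymp\omega^{1-1/q},\tag{10}$$
with constants depending only on $(q,r)$. In particular $B\to0$ and $\tau/\lambda_*=s\tau/B=O(N/\sqrt n)\to0$. Thus also $s\tau\to0$.

Let $G_1,\dots,G_p,W,\xi\in\mathbb R^n$ have Rademacher entries. Let each of the sets $I_1,\dots,I_p\subset[n]$ contain each index with probability $\pi$, and let $Q\subset[n]$ contain each index with probability $T^{-q}$. All these choices are independent. Put $S=\{2,\dots,s+1\}$, $\gamma^0=0$, $u=T\mathbf 1_Q$ and
$$x_k=G_k+\sqrt\varrho\,W+H\mathbf 1_{I_k},\qquad \epsilon=\xi+u-T^{1-q}\mathbf 1,\qquad \beta^0=-\lambda_*\mathbf 1_S .$$

The errors are centered and independent of $X$, with $\|\epsilon_1\|_{L^q}\le3$ and variance tending to 1. Since $H^r\pi\le1$, Rosenthal's inequality gives item 2 of the theorem. Since $H^2\pi\to0$, we have $\sigma_k\to1$ and $\bar\Sigma=(1-\bar\varrho)I+\bar\varrho\mathbf 1\mathbf 1^T$ with $0<\bar\varrho\to0$. Therefore
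$$\theta=\frac1{1-\bar\varrho}\Big(e_1-\frac{\bar\varrho}{1-\bar\varrho+p\bar\varrho}\mathbf 1\Big).$$
Item 1 and Assumptions 1–3 follow.

**2. The typical sample.** W.h.p. the following hold.

(a) $|Q|=(1+o(1))\eta s\ell$, and $I_k=\emptyset$ for $k\le s+1$.

(b) $|I_k|\le(1+\eta)\ell$ for all $k$.

(c) Each $\ell$-element subset of $[n]$ equals $I_k$ for at least $n^2$ indices $k$.

(d) The vectors $G_1,\dots,G_p,W,\xi$ have sample means and pairwise sample covariances at most $3\tau$ in absolute value. Their sample covariances with $u$ are at most $3\tau\|u\|_c$ in absolute value.

Claim (a) follows from $\mathbb E|Q|=\eta s\ell\to\infty$ and $(s+1)n\pi\to0$. Claim (b) fails with probability at most $p(n\pi)^{(1+\eta)\ell}\le p^{2/D-\eta/3}\to0$. In (c), each count is binomial with mean
$$p\pi^\ell(1-\pi)^{n-\ell}\ge p^{\eta/3}/2\ge n^4/2,$$
so Chernoff's bound and a union bound over at most $2^n$ sets apply. Claim (d) follows from Hoeffding's inequality and a union bound.

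We work on this event. All error terms below are uniform in $k$ and in the tuning.

By (b), $|\langle H\mathbf 1_{I_k},y\rangle_c|=O(\sqrt{\ell/n})\|y\|_\infty=o(\tau)\|y\|_\infty$ for every $y$. Also $\|H\mathbf 1_{I_k}\|_c^2\le\eta(1+\eta)$. Together with (d), this gives for all $k$
$$|\hat\sigma_k-1|\le\eta,\qquad |\langle x_k,\xi\rangle_c|\le4\tau,\qquad \langle x_k,\sqrt\varrho\,W\rangle_c=O(\tau).\tag{11}$$
For $l\le s+1$ and $k\ne l$ it gives
$$\hat\sigma_l=1+o(1),\qquad |\langle x_k,x_l\rangle_c-\varrho|\le4\tau .\tag{12}$$

Let $\chi_k=|I_k\cap Q|/\ell\in[0,1+\eta]$, and note that $\chi_k=0$ on $S$. We have $\|u\|_c^2=O(T^{2-q})=o(1)$. By (d),
$$\langle x_k,u\rangle_c=\frac{HT}{n}\Big(|I_k\cap Q|-\frac{|I_k||Q|}{n}\Big)+o(\tau)=\lambda_*(\chi_k+o(1)).\tag{13}$$

**3. The large errors as a second signal.** By (a), $|Q|\ge\ell$. For each $\ell$-element subset of $Q$, select the first $n^2$ indices $k$ for which $I_k$ is that subset. Let $J$ be the set of all selected indices, and put
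$$B'=\frac{T|Q|}{H\ell}=(1+o(1))B,\qquad b^\circ=\frac{B'}{|J|}\mathbf 1_J .$$
Each $i\in Q$ lies in $I_k$ for a fraction $\ell/|Q|$ of the indices $k\in J$. Therefore
$$Xb^\circ=u+e,\qquad e=B'(\sqrt\varrho\,W+\bar G),\qquad \bar G=\frac1{|J|}\sum_{k\in J}G_k .$$
The set $J$ is independent of the $G_k$, and $|J|\ge n^2$. So we may also assume $\|\bar G\|_n\le n^{-1/2}$. By (11) and $B'\to0$, we get $\max_k|\langle x_k,e\rangle_c|=o(\tau)$.

Let $f_1=Xb^\circ$, $f_2=X\beta^0$, $b^*=b^\circ+\beta^0$ and $f=Xb^*=f_1+f_2$. From (12), (13) and $s\tau\to0$,
$$\langle x_k,f_1\rangle_c=\lambda_*(\chi_k+o(1)),\qquad \langle x_k,f_2\rangle_c=-\lambda_*(\mathbf 1\{k\in S\}+o(1)).\tag{14}$$
Since $\chi_k=1$ on $J$ and $J\cap S=\emptyset$, it follows that
$$\|f_1\|_c^2,\ \|f_2\|_c^2=(1+o(1))\lambda_*B,\qquad \langle f_1,f_2\rangle_c=o(\lambda_*B),\qquad \|b^*\|_1=(2+o(1))B.\tag{15}$$
Up to a constant vector, $Y=f+\xi-e$. Moreover $\max_k|\langle x_k,\xi-e\rangle_c|\le5\tau\le\eta\lambda$ for every $\lambda\ge C_0\tau$.

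**4. The lasso at every penalty.** The vector $\hat b$ with $\hat b_k=\hat\beta_k/\hat\sigma_k$ minimizes $\frac12\|Y-Xb\|_c^2+\lambda\sum_k\hat\sigma_k|b_k|$. By (11) and Step 3, every $b\in\mathbb R^p$ satisfies
$$\tfrac12\|f-X\hat b\|_c^2+(1-2\eta)\lambda\|\hat b\|_1\le\tfrac12\|f-Xb\|_c^2+(1+2\eta)\lambda\|b\|_1 .\tag{16}$$
The choice $b=b^*$ gives $\|\hat b\|_1\le3B$.

Let $\lambda'=\min\{\lambda,\lambda_*\}$, $t=1-\lambda'/\lambda_*$ and $g=X\hat b-tf$. For $b=tb^*$, inequality (16) remains true with $\lambda'$ in place of $\lambda$, because $b=0$ whenever $\lambda'<\lambda$. Expanding $f-X\hat b=(1-t)f-g$ yields
$$\tfrac12\|g\|_c^2+\lambda'\Big[(1-2\eta)\|\hat b\|_1-\frac{\langle f,X\hat b\rangle_c}{\lambda_*}\Big]\le t\lambda'\Big[(1+2\eta)\|b^*\|_1-\frac{\|f\|_c^2}{\lambda_*}\Big]\le5\eta\lambda'B,\tag{17}$$
where the last step uses (15).

Put $B_\pm=\sum_{k\notin S}(\pm\hat b_k)_+$. By (14),
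$$\langle f,X\hat b\rangle_c/\lambda_*\le(1+\eta)(\|\hat b\|_1-B_-)+o(B).$$
So the bracket on the left of (17) is at least $B_--9\eta B-o(B)$. Consequently
$$B_-\le15\eta B,\qquad \|g\|_c^2\le30\eta\lambda_*B.\tag{18}$$

Now take the sample covariance of $X\hat b=tf+g$ with $f_1-f_2$. By (14), (15) and (18),
$$(1+\eta)B_++\sum_{k\in S}\hat b_k+o(B)\ \ge\ \frac{\langle f_1-f_2,X\hat b\rangle_c}{\lambda_*}\ \ge\ -\big(\sqrt{60\eta}+o(1)\big)B.$$
Since $B_+\le3B$, this gives
$$\sum_k\hat b_k=B_+-B_-+\sum_{k\in S}\hat b_k\ge-\big(\sqrt{60\eta}+18\eta+o(1)\big)B\ge-B/3 .$$
The coordinates of $\beta^0$ sum to $-B$. Thus $v=\hat b-\beta^0$ satisfies
$$\sum_kv_k\ge2B/3,\qquad \|v\|_1\le4B.\tag{19}$$

**5. The debiased estimator.** Let $\Lambda=\sum_{k\ne1}\langle x_1,x_k\rangle_cv_k$. By (12) and (19), $|\Lambda|\le136\tau B$.

If $\hat b_1\ne0$, the optimality condition in the first coordinate would give $|\langle x_1,\epsilon\rangle_c-\Lambda|>\lambda\hat\sigma_1$. But the left side is at most $6\tau$, by (d) and $B\to0$. Hence $\hat b_1=v_1=0$. Now (12) and (19) give
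$$\Lambda\ge30\tau\cdot\frac{2B}3-4\tau\cdot4B=4\tau B.$$

By (11) and (12), $|\langle\tilde x_1,\tilde x_k\rangle_n|\le35\tau\le\mu$ for $k\ne1$. Also $\|\tilde x_1\|_\infty\le2$. So $(1-\mu)_+\tilde x_1$ is feasible for (3). Every feasible $y$ has $\|y\|_n\ge\langle y,\tilde x_1\rangle_n\ge1-\mu$, so $z=(1-\mu)_+\tilde x_1$. This vector lies in the column space of $\tilde X$, so it also solves Method 1. We conclude that
$$\sqrt n(\hat b^u-\beta_1^0)=(1-\mu)_+(Z_n-\Delta),\qquad Z_n=\frac{\sqrt n\langle x_1,\epsilon\rangle_c}{\hat\sigma_1^2},\qquad \Delta=\frac{\sqrt n\,\Lambda}{\hat\sigma_1^2}.$$
Lyapunov's theorem gives $Z_n\xrightarrow{d}\mathcal N(0,1)$. The bounds $4\tau B\le\Lambda\le136\tau B$ and (10) give (7). ∎

For Remark 2, note that $\|Xv\|_c^2=\|tf+g-f_2\|_c^2=O(\lambda_*B)=o(1)$. Also $\|\epsilon\|_c\to1$ and $\max_i|\tilde X_{i1}^2-1|\to0$. For $\mu<1$ we therefore have $\hat V=(1-\mu)^2(1+o(1))$ uniformly in the tuning. The studentized error is then $(1+o(1))(Z_n-\Delta)$, which gives the coverage bound.

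### A.6 Additional proofs

*Proof of Corollary 1.* Take $X=\bar X$ and let $z'$ be $z$ clipped at $\pm\sqrt{\log n}$. Products of vectors are taken entrywise. By Lemma 4,
$$\|z'(\hat\epsilon-\epsilon)\|_n^2\le(\log n)\,O_p(1/N)=o_p(1).$$
Clipping is 1-Lipschitz, $\|z-U\|_n=o_p(1)$ and $\|U_1\|_{L^4}=O(1)$. Hence $\|z'-U\|_n=o_p(1)$. Markov's inequality given $X$ then yields $\|(z'-U)\epsilon\|_n=o_p(1)$. Finally $\|U\epsilon\|_n^2=V+o_p(1)$ by uniform integrability. Thus $\hat V/V\to1$ in probability, and Theorem 1 applies. ∎

*Proof of Corollary 2.* Theorem 1 shows that (b) implies (a). Suppose that (b) fails, and fix deterministic $\lambda,\mu$. Pass to a subsequence on which $s_n\log p\ge\omega N$ for some $\omega>0$, and on which $\lambda/\tau$ and $\mu/\tau$ converge in $[0,\infty]$.

For a fixed $\gamma\in(0,1]$, let $p_0=\lfloor p^\gamma\rfloor$ and $\tau_0=\sqrt{(\log p_0)/n}$. We use models with $p_0$ covariates, padded to dimension $p$ with copies of the last one. That covariate is outside $S\cup\{1\}$. Padding therefore preserves the assumptions, the feasible set of (3) and the estimator.

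**Case 1: both limits are positive.** Choose $\gamma$ so small that $\lambda,\mu\ge C_0\tau_0$. Apply Theorem 2 in dimension $p_0$, with $\gamma\omega/2$ in place of $\omega$. The sparsity is at most $s_n$. By (7), $\liminf\mathbb P(\hat b^u\le\beta_1^0)>1/2$, which contradicts (5).

In the remaining cases take $\beta^0=0$, and let the $p_0$ covariates and the error be independent standard Gaussians. We claim that w.h.p.
$$\max_{2\le k\le p_0}|\langle\tilde x_k,y\rangle_n|\ge\tfrac13\tau_0\|y\|_n\quad\text{for all }y\perp\mathbf 1.\tag{20}$$
For a fixed $y\perp\mathbf 1$ with $\|y\|_n=1$, the variables $\sqrt n\langle x_k,y\rangle_n$ are independent standard Gaussians. So $\max_{2\le k\le p_0}|\langle x_k,y\rangle_n|<\tau_0$ has probability at most $\exp(-(p_0-1)p_0^{-2/3})\le e^{-n^2}$ for large $n$. A union bound over a $1/n$-net with at most $(3n)^n$ points, together with $\max_k\hat\sigma_k\le2$ w.h.p., proves (20).

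**Case 2: $\mu/\tau\to0$.** Take $\gamma=1$. By (20), a feasible $y$ would satisfy $1-\mu\le\|y\|_n\le3\mu/\tau$. So (3) is infeasible w.h.p.

**Case 3: $\lambda/\tau\to0$ and $\lim\mu/\tau>0$.** Choose $\gamma$ with $\mu\ge3\tau_0$. W.h.p. $\max_{k\ne1}|\langle\tilde x_1,\tilde x_k\rangle_n|\le3\tau_0$, and then $z=(1-\mu)_+\tilde x_1$.

Let $y$ be the residual of the lasso computed without the first column. It is independent of $x_1$. Its optimality conditions and (20) give $\|y\|_n\le3\lambda/\tau_0\to0$. Hence
$$\langle\tilde x_1,y\rangle_n=O_p(\|y\|_n/\sqrt n)=o_p(\lambda).$$
So w.h.p. the full lasso has $\hat\beta_1=0$ and $\hat\epsilon=y$. It follows that $\sqrt n\,\hat b^u=o_p(1)$, which contradicts (5). ∎

*Proof of Proposition 1.* Take $X=\bar X$. By Chebyshev's inequality and $s=o(n)$, w.h.p. $\max_{k\in S}\frac1n\sum_i|X_{ik}|^r$ is bounded by a constant. By Lemma 1, the set $\mathcal R$ of retained columns then contains $S$. Symmetrization given $X$ and Hölder's inequality yield
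$$\mathbb E\Big[\max_{k\in\mathcal R}|\langle\tilde x_k,\epsilon\rangle_n|\ \Big|\ X\Big]\le2\sqrt{\frac{2\log(2p)}n}\;\mathbb E\Big[\max_{k\in\mathcal R}\|\tilde x_k\epsilon\|_n\ \Big|\ X\Big]=O(\tau\sqrt a)=o(\lambda).$$
The last part of the proof of Lemma 4 now applies with $\epsilon''=0$ and gives $\|\delta\|_1=O_p(\lambda s)$. Thus $\sqrt n\mu\|\delta\|_1=O_p(a^2s\log p/\sqrt n)=o_p(1)$. The rest of the proof of Theorem 1 is unchanged. ∎
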